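# Too Large to Trust: The Critical Dimension of Byzantine ML

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation lets $n$ workers, $f$ of them Byzantine, train a smooth non-convex model with an error that does not depend on the number $d$ of parameters. That guarantee concerns the training loss. For the test loss, against an adversary who knows the data, the standard guarantees rest on uniform convergence and require more samples than parameters.

We determine, up to logarithmic factors, the largest dimension in which a small test gradient can be guaranteed with high probability. With $m$ samples per worker and $\delta=f/n$, it is $nm/\delta^2$ for heterogeneous data. For homogeneous data it is larger by a factor $m\min\{m,f\}$. For a small fixed Byzantine fraction and $m\ge f$, reliable learning therefore takes about $d$ samples under heterogeneity and about $\sqrt d$ samples without it. Our algorithms limit the information that Byzantine workers can write into the model. Our lower bounds hold for every algorithm, even when the attack only poisons data.

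## 1 Introduction

Byzantine machine learning (ML) asks a server to train a model with workers of which some behave arbitrarily. Its optimization theory is well developed. Allouah et al. [1] showed that nearest neighbor mixing (NNM) brings the squared gradient of the honest training loss down to $O(\delta G^2)$, where $G$ bounds the heterogeneity of the gradients. This matches the lower bound of [13] and holds in every dimension.

The purpose of training, however, is to do well on new data. Without an adversary, one pass of stochastic gradient descent (SGD) achieves this in any dimension, because each iterate is independent of the samples not yet used. An adversary who knows the data can break this independence and steer the model to a point where the honest samples are misleading. The usual remedy is to control all points at once [7, 22, 23], which requires $nm\gtrsim d$. This leaves open whether large models can be trained reliably at all.

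**Main result.** Define
$$
d_{\rm het}=\frac{nm}{\delta^2},\qquad d_{\rm hom}=\frac{nm}{\delta^2}\cdot m\min\{m,f\}.
$$
For smooth Lipschitz losses, these are the critical dimensions up to logarithmic factors (Corollary 1). Below them, our algorithms find an approximate stationary point of the population loss with high probability. Above them, no algorithm does.

| Honest data | Critical dimension | Required samples $nm$ |
|---|---|---|
| Heterogeneous | $nm/\delta^2$ | $\delta^2d$ |
| Homogeneous, $m\le f$ | $nm^3/\delta^2$ | $\delta^2d/m^2$ |
| Homogeneous, $m\ge f$ | $(nm)^2/\delta$ | $\sqrt{\delta d}$ |

Heterogeneity thus has a cost that the training error does not show: it squares the number of samples needed. For any small fixed $\delta$, learning from heterogeneous data becomes unreliable as soon as the model is overparameterized. With homogeneous data, it can remain reliable quadratically beyond the range of uniform convergence.

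**Technical contributions.** We introduce a criterion for aggregation rules called *confinement*. It requires the aggregate to lie near a short list of points determined by the honest inputs. Confinement and a little server noise together imply generalization. For homogeneous data we design *quorum filtering*, which removes clusters of gradients supported by at most $f$ workers.

For the lower bounds, we construct a loss on which any successful model must retain a trace of the noise in its data. The adversary disguises as noise a direction on which every honest sample is silent, and the loss magnifies the trace of that direction.

**Paper outline.** Section 2 states the problem and reviews related work. Section 3 presents confinement and treats heterogeneous data. Section 4 presents quorum filtering, and Section 5 the lower bounds. Proofs are in the appendix.

## 2 Background & Related Work

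Let $1\le f<n/2$. An unknown set $\mathcal H$ of at least $n-f$ workers is honest. It is fixed before the data are drawn. Each $i\in\mathcal H$ holds $m$ samples from a distribution $P_i$, and all samples are independent. The data are *homogeneous* if all $P_i$ coincide. The population loss is
$$
\mathcal R(\theta)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbb E_{z\sim P_i}\,\ell(\theta,z),\qquad\theta\in\mathbb R^d.
$$

**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is nonnegative, $1$-Lipschitz and $1$-smooth, and $\ell(0,z)\le1$.

This implies the heterogeneity and variance assumptions of [1] with $G=\sigma=1$.

**Objective with Byzantine workers.** The adversary knows the loss, the distributions, the honest datasets and all past messages. It does not know the server's future coins.

**Definition 1 (population resilience).** An algorithm is *$(f,\varepsilon,\beta)$-resilient* if, for every instance satisfying Assumption 1 and every attack, its output satisfies $\|\nabla\mathcal R(\hat\theta)\|^2\le\varepsilon$ with probability at least $1-\beta$.

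Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Existing guarantees.** The dimension-free results of [1, 13, 19] concern either the training loss or fresh samples that the adversary cannot foresee. The population guarantees of [7, 22, 23] cover the parameter space by a net and contain a term of order at least $d/(nm)$.

Closest to our question, Boudou et al. [4] prove stability bounds for robust gradient methods, and [5] studies the effect of privacy on their generalization. The lower bounds of [4] concern specific algorithms. El-Mhamdi et al. [11] argue that large models are unsafe because heterogeneity grows with the dimension. In our results it stays bounded.

**Adversaries who see the data.** Such adversaries are known to be stronger than oblivious ones for LASSO feature selection [8] and for distribution learning [14]. Blanc and Valiant [3] remove the difference by subsampling, at a sample cost polynomial in the description length of a data point. These works do not determine how the cost depends on the size of the model.

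**Origins of our tools.** Bounding generalization by the information carried by noisy iterates follows [9, 17]. Quorum filtering is related to the safe areas of multidimensional agreement [16], and its analysis uses sample compression [15]. The lower bound uses Gaussian fingerprinting [10] and directions missed by an entire sample [12].

## 3 Noisy Robust SGD

### 3.1 Description of Noisy Robust SGD

> **Algorithm 1.** Input: an aggregation rule $F$ and a number of steps $T\le m$. Set $\theta_0=0$. Each worker forms $T$ disjoint batches of size $q=\lfloor m/T\rfloor$. For $t=1,\dots,T$:
>
> 1. Each honest worker sends the $q$ gradients of its $t$-th batch at $\theta_{t-1}$.
> 2. The server projects the $nq$ received vectors onto the unit ball and applies $F$ to obtain $R_t$.
> 3. The server draws $\nu_t\sim N(0,I_d/(Td))$ and sets $\theta_t=\theta_{t-1}-R_t-\nu_t$.
>
> Output $\theta_{t-1}$ for the $t$ that minimizes $\|R_t\|$.

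### 3.2 Analysis of Noisy Robust SGD

**Definition 2 (confinement).** A possibly randomized rule is *$(\Lambda,\eta,\beta')$-confined* if the following holds. There is a list of at most $e^\Lambda$ points, depending measurably only on $\mathcal H$ and the honest inputs. Whatever the other inputs are, the output is within distance $\eta$ of this list with probability at least $1-\beta'$.

With a confined rule, events that are very unlikely at a fixed model remain unlikely along the attacked trajectory.

**Lemma 1.** *Let $F$ be $(\Lambda,\eta,\beta')$-confined, and put $I=T\Lambda+T^2d\eta^2$. For each $\theta$, let $\mathrm{Bad}(\theta)$ be an event of probability at most $\pi$ concerning one batch from every honest worker. Under any attack on Algorithm 1,*
$$
\Pr\big[\exists t:\text{ the $t$-th batches lie in }\mathrm{Bad}(\theta_{t-1})\big]\le T\beta'+\sqrt{T\pi e^{I}}.
$$

An $(f,\kappa)$-robust rule in the sense of [1], applied to the workers' batch means, is $(0,\sqrt\kappa,0)$-confined. Lemma 1 therefore applies to NNM. For Lipschitz losses, averaging the projected vectors does better: it is $(0,2\delta,0)$-confined.

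**Theorem 1.** *Let $\varepsilon,\beta\in(0,1/2]$ and $\mathsf L=\log(nm/\beta)$. Suppose that*
$$
m\ge C\mathsf L/\varepsilon^2\qquad\text{and}\qquad\mathsf L\le d\le c\,\varepsilon^4d_{\rm het}.
$$
*Then Algorithm 1 with averaging and $T=\lceil1/\varepsilon\rceil$ is $(f,C(\delta^2+\varepsilon),\beta)$-resilient.*

Dimensions below $\mathsf L$ are handled by adding dummy coordinates.

## 4 Quorum Filtering

Under averaging, the Byzantine workers can move the aggregate by $\delta$ in a direction of their choice. With homogeneous data, a direction that carries many gradients should appear at many workers. Our rule enforces this.

### 4.1 Description of Quorum Filtering

Denote the $nq$ inputs by $g_a$. For a set $B$ of workers, let $K_B$ be the convex hull of all inputs sent by workers outside $B$. A set $A$ of input indices is *$\lambda$-isolated* if $|A|\ge\lambda f$ and, for some $B$ with $|B|\le f$,
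$$
\operatorname{dist}\big(\operatorname{conv}\{g_a:a\in A\},\,K_B\big)\ge\sqrt{\lambda/|A|}.
$$

> **Algorithm 2 (quorum filtering).** Parameters: $\lambda$ and an integer $r\ge1$.
>
> 1. Choose an inclusion-maximal family of disjoint $\lambda$-isolated sets. Then replace their vectors by zero.
> 2. Let $y_i$ be the resulting mean of worker $i$. Choose a set $S$ of $n-f$ workers minimizing $\sum_{i\in S}\|y_i-\bar y_S\|^2$, where $\bar y_S$ is the mean over $S$.
> 3. From each worker in $S$, draw $r$ of its $q$ filtered vectors uniformly with replacement. Output the average of all draws.

### 4.2 Analysis of Quorum Filtering

**Lemma 2.** *Let $n\ge3f$, $\varepsilon,\beta'\in(0,1/2]$ and $\lambda=64\log(22nm)/\varepsilon$.*

*(a) Quorum filtering is $(\Lambda,\eta,\beta')$-confined with*
$$
\Lambda=nr\log(nq+1),\qquad\eta=C\Big(\frac{\lambda\delta}{q}+\sqrt{\frac{\lambda\delta}{nq}}+\sqrt{\frac{\delta\log(2/\beta')}{nr}}\Big).
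$$

*(b) Suppose the honest inputs are i.i.d. with mean $\mu$, and $\varepsilon q\ge36$. With probability at least $1-4e^{-\varepsilon nq/32}$ over these inputs, $\|\bar y_S-\mu\|^2\le72\varepsilon$ for all values of the Byzantine inputs.*

The exponent in (b) is proportional to the total batch size $nq$. This is what allows it to absorb the factor $e^I$ in Lemma 1.

**Theorem 2.** *Let the data be homogeneous and $n\ge3f$. Let $\varepsilon,\beta\in(0,1/2]$ and $\mathsf L=\log(nm/\beta)$. Suppose that*
$$
m\ge C\mathsf L^2/\varepsilon^4\qquad\text{and}\qquad\mathsf L\le d\le c\,\varepsilon^8d_{\rm hom}/\mathsf L^2.
$$
*Then Algorithm 1 with quorum filtering and $T=\lceil1/\varepsilon\rceil$ is $(f,C\varepsilon,\beta)$-resilient.*

**Remark 1.** Like minimum diameter averaging, quorum filtering searches over subsets of workers. We do not claim a polynomial running time for it.

## 5 Lower Bounds

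In the next theorem, the Byzantine workers only choose their $m$ data points. The algorithm receives all $nm$ points and has unlimited computation.

**Theorem 3.** *In each case below, there is a loss satisfying Assumption 1 such that every algorithm has an instance and an attack with the stated property.*

*(a) Heterogeneous data, $\alpha\in[\sqrt\delta,1]$ and $d\ge C\alpha^2d_{\rm het}\log^3(nm)$:*
$$
\Pr\Big[\|\nabla\mathcal R(\hat\theta)\|^2\ge\frac{c\alpha^2}{\log^2(1/\delta)}\Big]\ge\frac{c\delta}{\alpha^2}.
$$
*Moreover, some instance and attack give $\mathbb E\|\nabla\mathcal R(\hat\theta)\|^2\ge c\min\{\alpha^2/\log^2(1/\delta),\ \delta/\alpha^2\}$.*

*(b) Homogeneous data and $d\ge Cd_{\rm het}\,mf\log^3(nm)$:*
$$
\Pr\big[\|\nabla\mathcal R(\hat\theta)\|^2\ge c/\log^2(nm)\big]\ge c\delta.
$$

*(c) Homogeneous data and $d\ge Cd_{\rm het}\,m^2\log^4(nm)$: the event in (b) has probability at least $c\delta/m$.*

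Taking $\alpha=\delta^{1/4}$ in (a) gives expected error $\tilde\Omega(\sqrt\delta)$ in dimension $\tilde O(nm/\delta^{3/2})$. The $O(\delta)$ training guarantee of [1] therefore has no counterpart for the test loss in that range, whatever the algorithm.

Part (b) says that, up to a constant factor, no algorithm is more reliable than trusting one random worker. In particular, the almost-sure guarantees that [1] calls for are unattainable for the test loss of sufficiently large models.

**Corollary 1 (critical dimension).** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $m\ge C\log^C(nm)$ and $\beta=(nm)^{-2}$. Consider either*

- *heterogeneous data, with $\delta\le\delta_0$, $d_*=d_{\rm het}$ and $\varepsilon_*=c/\log^2(1/\delta)$; or*
- *homogeneous data, with $\delta\le1/3$, $d_*=d_{\rm hom}$ and $\varepsilon_*=c/\log^2(nm)$.*

*Then $(f,\varepsilon_*,\beta)$-resilience is achievable if $d\le d_*/(C\log^C(nm))$, and impossible if $d\ge Cd_*\log^4(nm)$.*

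## 6 Conclusion and Future Work

Against an adversary who knows the data, the number of parameters decides whether Byzantine ML can generalize reliably, and the threshold depends sharply on heterogeneity. Our thresholds are tight in $n$, $m$ and $f$ up to logarithmic factors. We have not determined their optimal dependence on the accuracy $\varepsilon$, nor whether a polynomial-time rule reaches $d_{\rm hom}$. The hard loss is built for the proof, so it also remains to identify the structural properties of practical models that exclude the attack.

## References

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.

[2] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

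[3] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[4] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. ICML, 2026.

[5] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness. arXiv:2607.01492.

[6] H. Federer. Curvature measures. Trans. AMS, 1959.

[7] Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. POMACS, 2017.

[8] S. Deng et al. A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

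[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[11] E.-M. El-Mhamdi et al. On the impossible safety of large AI models. arXiv:2209.15259.

[12] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[13] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[14] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. ICML, 2025.

[15] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] H. Mendes, M. Herlihy, N. Vaidya, V. Garg. Multidimensional agreement in Byzantine systems. Distributed Computing, 2015.

[17] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

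[19] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.

[22] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[23] B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.

---

## Organization of the Appendix

Appendices A and B prove Lemmas 1 and 2. Appendix C proves Theorems 1 and 2. Appendix D proves Theorem 3 and Corollary 1. We use the following standard facts.

- **(F1)** [18] If $X_1,\dots,X_k$ are independent centered vectors of norm at most $2$, then $\Pr[\|\frac1k\sum X_i\|\ge u]\le2e^{-ku^2/8}$.
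- **(F2)** (Maurey) A point in the convex hull of a subset of the unit ball is within $1/\sqrt k$ of an average of $k$ points of that subset, with repetitions allowed.
- **(F3)** (Perceptron) Suppose finitely many vectors of norm at most $2$ all have inner product at least $\gamma>0$ with one unit vector. Then some sum of at most $4/\gamma^2$ of them, with repetitions allowed, has positive inner product with all of them.
- **(F4)** [20] Let $\Pi$ be a $D\times k$ matrix with independent $N(0,1/D)$ entries. For $k\le D$, its singular values lie in $1\pm(\sqrt k+u)/\sqrt D$ with probability at least $1-2e^{-u^2/2}$. For any $k$ and bounded $\mathcal S\subset\mathbb R^k$, with $g$ standard Gaussian,
$$\mathbb E\sup_{y\in\mathcal S}\big|\|\Pi y\|-\|y\|\big|\le \frac{C}{\sqrt D}\,\mathbb E\sup_{y\in\mathcal S}|\langle g,y\rangle|.$$
- **(F5)** [21, 2] Let $h$ and $\mathbf g$ be a function and a vector field on a subset of a Euclidean space. Suppose that for all $v,v'$ in this subset,
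$$|h(v')-h(v)-\langle\mathbf g(v),v'-v\rangle|\le L\|v'-v\|^2,\qquad\|\mathbf g(v')-\mathbf g(v)\|\le L\|v'-v\|.$$
Then $h$ has a $CL$-smooth extension to the whole space whose gradient extends $\mathbf g$. The extension is given by an explicit formula and depends measurably on $(h,\mathbf g)$.

## A Proof of Lemma 1: Analysis of Confinement

Modify the run so that an aggregate farther than $\eta$ from its list is replaced by a point of the list. The two runs differ with probability at most $T\beta'$. Let $\mathbb P$ be the joint law of the honest data and the iterates in the modified run.

Let $\varphi_v$ be the density of $N(\theta_{t-1}-v,I_d/(Td))$. Given all honest data and $\theta_0,\dots,\theta_{t-1}$, the density $p_t$ of $\theta_t$ is a mixture of densities $\varphi_v$ with $v$ within $\eta$ of the list. Let $p_t^\circ$ be the uniform mixture of $\varphi_w$ over the points $w$ of the list. We have $\int\varphi_v^2/\varphi_w=e^{Td\|v-w\|^2}$ and $p_t^\circ\ge e^{-\Lambda}\varphi_w$. By convexity,
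$$
\int p_t^2/p_t^\circ\le e^{\Lambda+Td\eta^2}.
$$

Let $\mathbb Q$ be the law with the same data distribution and with transitions $p_t^\circ$. Integrating from the last step to the first gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^I$.

The density $p_t^\circ$ depends only on $\theta_{t-1}$ and the $t$-th honest batches. Under $\mathbb Q$, these batches are therefore independent of $\theta_{t-1}$, so the event in the lemma has $\mathbb Q$-probability at most $T\pi$. The Cauchy–Schwarz inequality concludes the proof. ∎

## B Proof of Lemma 2: Analysis of Quorum Filtering

### B.1 Confinement

Let $K$ be the convex hull of the honest inputs. Let $W$ index the inputs of Byzantine workers in $S$ that survive Step 1, so that $|W|\le fq$.

For a unit vector $v$, sort the numbers $\langle v,g_a\rangle-\max_{y\in K}\langle v,y\rangle$, $a\in W$, as $\gamma_1\ge\gamma_2\ge\cdots$. Each is at most $2$. For $j\ge\lambda f$ we have $\gamma_j<\sqrt{\lambda/j}$. Otherwise the first $j$ indices would form a $\lambda$-isolated set, with $B$ the Byzantine set, contradicting maximality. Summing over $j$ and maximizing over $v$ gives
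$$
\operatorname{dist}\Big(\sum_{a\in W}g_a,\ |W|K\Big)\le2\lambda f+2\sqrt{\lambda fq}.\tag{1}
$$

Suppose $S$ contains $f'$ Byzantine workers. Their contribution to the output has mean $\sum_{a\in W}g_a/((n-f)q)$. By (F1), it is within $C\sqrt{\delta\log(2/\beta')/(nr)}$ of this mean with probability at least $1-\beta'$.

By (1), this mean is within $C(\lambda\delta/q+\sqrt{\lambda\delta/(nq)})$ of $\frac{f'}{n-f}y$ for some $y\in\operatorname{conv}(K\cup\{0\})$. By (F2), replacing $y$ by an average of $f'r$ honest inputs or zeros costs a further $C\sqrt{\delta/(nr)}$.

The output is thus within $\eta$ of an average of $(n-f)r$ vectors, each an honest input or zero. There are at most $(nq+1)^{nr}$ such averages. This proves (a).

### B.2 Honest Inputs Are Rarely Isolated

Put $\lambda_0=\varepsilon\lambda=64\log(22nm)$. In the next lemma, isolation is computed among the honest inputs only.

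**Lemma 3.** *Let the honest inputs be i.i.d. and $n\ge3f$. The probability that they contain disjoint $\lambda_0$-isolated sets of total size at least $k_0$ is at most $3e^{-k_0/2}$.*

*Proof.* Consider such sets $A_1,A_2,\dots$ of total size exactly $k$, with witnesses $B_1,B_2,\dots$.

Apply (F3) to the differences between the inputs in $A_j$ and the honest inputs outside $B_j$. This yields a halfspace $H_j$ that contains the former and none of the latter. Its normal is a sum of at most $4|A_j|/\lambda_0$ differences, and its boundary passes through one input. Since $1\le f\le|A_j|/\lambda_0$, the pair $(H_j,B_j)$ is described by at most $12|A_j|/\lambda_0$ symbols, each an input index, a worker name or a separator. The whole family is described by a word of length at most $s=12k/\lambda_0$. There are at most $(4nm)^s$ such words.

Fix a word and condition on the inputs it names. This fixes the cells $H_j\setminus\bigcup_{i<j}H_i$. Let $\pi_j$ be their probabilities. For every other honest input $a$, define $X_a$ as follows:

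- $X_a=2$ if $g_a$ lies in a cell $j$ and its worker is in $B_j$;
- $X_a=0$ if $g_a$ lies in a cell $j$ and its worker is not in $B_j$;
- $X_a=1$ if $g_a$ lies in no cell.

These variables are independent. Since $n\ge3f$,
$$
\sum_a(\mathbb EX_a-1)\le\sum_j\pi_j\big(2fq-(n-f)q+s\big)\le s,
$$
so $\mathbb E\prod_aX_a\le e^s$. If the word describes a family as above, then $\prod_aX_a\ge2^{k-s}$. Markov's inequality and a union bound over words bound the probability by $2^{-k}(8e\,nm)^s\le e^{-k/2}$. Sum over $k\ge k_0$. ∎

### B.3 Accuracy

Let $\bar g_i$ be the unfiltered mean of honest worker $i$. By (F1), $\mathbb Ee^{q\|\bar g_i-\mu\|^2/16}\le3$. Hence $\sum_{i\in\mathcal H}\|\bar g_i-\mu\|^2\le\varepsilon n$, except with probability $3^ne^{-\varepsilon nq/16}\le e^{-\varepsilon nq/32}$. Assume this bound, and assume that the event of Lemma 3 with $k_0=\varepsilon nq$ does not occur.

If at least an $\varepsilon$ fraction of a removed set is honest, then its honest part is $\lambda_0$-isolated among the honest inputs. Such sets contain at most $\varepsilon nq$ honest inputs in total. The other removed sets also contain at most $\varepsilon nq$ honest inputs. Since $\|y_i-\bar g_i\|$ is at most the fraction removed from worker $i$,
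$$
\sum_{i\in\mathcal H}\|y_i-\mu\|^2\le2\varepsilon n+4\varepsilon n=6\varepsilon n.
$$

Take $S'\subseteq\mathcal H$ of size $n-f$. The mean of $\|y_i-\mu\|^2$ over $S'$ is at most $9\varepsilon$. By the choice of $S$, so is the mean of $\|y_i-\bar y_S\|^2$ over $S$. As $|S\cap S'|\ge(n-f)/2$, the point $\bar y_{S\cap S'}$ is within $\sqrt{18\varepsilon}$ of both $\mu$ and $\bar y_S$. This proves (b). ∎

## C Proofs of Theorems 1 and 2

**Descent bound.** Put $\Delta=\max_t\|R_t-\nabla\mathcal R(\theta_{t-1})\|$. Smoothness gives
$$
\|\nabla\mathcal R(\theta_{t-1})\|^2\le2\big(\mathcal R(\theta_{t-1})-\mathcal R(\theta_t)\big)+2\Delta^2+2\|\nu_t\|^2.
$$
By the chi-square tail bound, $\sum_t\|\nu_t\|^2\le5$ except with probability $e^{-Td}\le\beta/4$. In that case some iterate $\theta_{t-1}$ has squared gradient at most $12/T+2\Delta^2$. The output rule loses at most $2\Delta$ in gradient norm, so
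$$
\|\nabla\mathcal R(\hat\theta)\|^2\le C(\varepsilon+\Delta^2).\tag{2}
$$
In both theorems, $T\le2/\varepsilon$ and $q\ge\varepsilon m/4$.

**Proof of Theorem 1.** The average of all inputs is within $2\delta$ of the honest average. Hence $I=4T^2\delta^2d\le\varepsilon^2nm/128$ when $c$ is small.

Let $\mathrm{Bad}(\theta)$ be the event that the honest average is farther than $\sqrt\varepsilon$ from $\nabla\mathcal R(\theta)$. By (F1), its probability is at most $2e^{-\varepsilon^2nm/64}$. Since $\varepsilon^2m\ge C\mathsf L$, Lemma 1 gives $\Delta\le2\delta+\sqrt\varepsilon$ except with probability $\beta/4$. Apply (2). ∎

**Proof of Theorem 2.** Take $\lambda$ as in Lemma 2, $\beta'=\beta/(4T)$ and $r=\lfloor c'\varepsilon^3m/\mathsf L\rfloor$. Choose the absolute constant $c'$ so that $T\Lambda\le\varepsilon^2nm/512$. The hypothesis on $m$ ensures $r\ge\mathsf L/\varepsilon$ and $\varepsilon q\ge36$.

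Using $\delta/(nm)=\delta^2/(fm)$, Lemma 2(a) gives
$$
\eta^2\le\frac{C\mathsf L^2}{\varepsilon^4}\cdot\frac{\delta^2}{m\min\{m,f\}}=\frac{C\mathsf L^2}{\varepsilon^4}\cdot\frac{nm}{d_{\rm hom}}.
$$
The hypothesis on $d$ then yields $I\le\varepsilon^2nm/256$.

Let $\mathrm{Bad}(\theta)$ be the exceptional event of Lemma 2(b), which has probability at most $4e^{-\varepsilon^2nm/128}$. By Lemma 1, it occurs at no step, except with probability $\beta/2$. By (F1), every $R_t$ is within $C\sqrt{\mathsf L/(nr)}\le C\sqrt\varepsilon$ of its $\bar y_S$, except with probability $\beta/4$. Thus $\Delta\le C\sqrt\varepsilon$, and (2) applies. ∎

## D Proof of Theorem 3: Lower Bounds

### D.1 Proof Overview

The model consists of a vector $x$, a periodic clock $t$ and an angle $\omega$. The clock can stop only if $x$ correlates with the mean of the data. This forces $x$ to correlate slightly with the noise of some source of data.

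One source is fake. Its noise is a *key* that affects the population loss but appears in no sample's list of keys. A slight correlation with this key makes the derivative in $\omega$ unpredictable.

A smooth loss cannot react strongly to a slight correlation. We therefore work in a metric that magnifies $x$ as the clock advances, and then embed that metric in Euclidean space. Notation in this appendix is local to it.

### D.2 An Embedding Lemma

Fix integers $p\ge1$ and $b\ge3$. Let $\Omega$ be the set of $u=(t,x,\omega)\in\mathbb R\times\mathbb R^p\times\mathbb R$ with $\|x\|\le1$. Write $|t|_\circ=\operatorname{dist}(t,8b\mathbb Z)$, and define
$$
a(t)=b\,2^{\min\{b,\,(|t|_\circ-b)_+\}},\qquad\|(\dot t,\dot x,\dot\omega)\|_t^2=\dot t^2+a(t)^2\|\dot x\|^2+\dot\omega^2.
$$
These norms change by a factor of at most $2$ per unit of time.

A $C^2$ function $h$ on $\Omega$ is *tame* if $|h(u)|$, $|Dh(u)[e]|$ and $|D^2h(u)[e,e]|$ are at most $1$ whenever $\|e\|_t\le1$. A direction $e$ is *feasible* at $u$ if $u+se\in\Omega$ for small $s>0$. Define
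$$
|Dh|(u)=\sup_{\|e\|_t\le1}Dh(u)[e],\qquad\operatorname{sl}h(u)=\sup_{\|e\|_t\le1,\ e\text{ feasible}}-Dh(u)[e].
$$

**Lemma 4.** *Let $\gamma\in(0,1)$ and $0<\epsilon_0\le1/(8b)$. There are a dimension $d\le Cpb^2$, a closed set $\mathcal U\subset\mathbb R^d$ and a continuous map $\Pi:\mathcal U\to\Omega$. There is also a measurable assignment $h\mapsto\tilde h$ from tame functions to functions on $\mathbb R^d$ satisfying Assumption 1. For any random tame $h$ with mean $\bar h$,*
$$
\|\nabla\mathbb E\tilde h(\theta)\|\ge c_\gamma\begin{cases}\epsilon_0&\text{if }\theta\notin\mathcal U,\\ \operatorname{sl}\bar h(u)-\gamma\big(|D\bar h|(u)+\epsilon_0\big)&\text{if }\theta\in\mathcal U\text{ and }u=\Pi(\theta),\end{cases}
$$
*where $c_\gamma>0$ depends only on $\gamma$.*

*Proof.* **Step 1: a feature map.** Let $\psi_0(v)=e^{i\langle\cdot,v\rangle}\in L^2(N(0,I_p))$, viewed as a real Hilbert space. Then $\|\psi_0(v)-\psi_0(v')\|^2=2-2e^{-\|v-v'\|^2/2}$. The first three derivatives of $\psi_0$ along a unit vector have norms $1$, $\sqrt3$ and $\sqrt{15}$.

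Let $\mathcal S$ consist of all vectors $\psi_0(v)$, $\psi_0(v)-\psi_0(v')$, $D\psi_0(v)[e]$ and $D^2\psi_0(v)[e,e]$ with $\|v\|,\|v'\|\le b2^b$ and $\|e\|=1$. This set is compact and bounded by $2$. Its covering number at scale $s\le1$ is at most $(Cb2^b/s)^{2p}$. By Dudley's inequality, its Gaussian complexity is at most $C\sqrt{pb}$.

Project onto a finite-dimensional subspace that nearly contains $\mathcal S$, and apply (F4). This gives a linear map into dimension at most $Cpb$ that changes norms on $\mathcal S$ by at most $1/10$. Let $\psi$ be its composition with $\psi_0$. On the ball of radius $b2^b$, the map $\psi$ and its first two derivatives are bounded by $2$, and
$$
\|\psi(v)-\psi(v')\|\ge c\min\{1,\|v-v'\|\}.
$$
For $\|v-v'\|\le1/4$ this follows from Taylor's formula. For larger distances it follows from the formula for $\psi_0$.

**Step 2: the embedding.** For $j=3,\dots,8b-3$, let $w_j$ be a smooth $8b$-periodic bump with absolutely bounded derivatives. Choose it equal to $1$ within distance $1/2$ of $j$ and to $0$ beyond distance $1$. Set
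$$
\Phi(t,x,\omega)=\Big(t,\ bx,\ \omega,\ \big(w_j(t)\,\psi(a(j)x)\big)_j\Big),\qquad M=\Phi(\Omega).
$$
The set $M$ is closed and lies in dimension at most $Cpb^2$. At most two bumps are active at a time, so $\|D\Phi[e]\|\le C\|e\|_t$ and $\|D^2\Phi[e,e]\|\le C\|e\|_t^2$. We claim that
$$
\|\Phi(u')-\Phi(u)\|\ge c\min\{1,\|u'-u\|_t\}.\tag{3}
$$
If $|t|_\circ\le3$, then $a(t)=b$ and the first three components suffice. Otherwise $w_j(t)=1$ for the integer $j$ nearest to $t$ modulo $8b$. Since $|w_j(t')-1|\le C|t'-t|$, the $j$-th block bounds $\|\psi(a(j)x')-\psi(a(j)x)\|$ by $C\|\Phi(u')-\Phi(u)\|$. Step 1 now gives (3). In particular, $\|D\Phi[e]\|\ge c\|e\|_t$.

**Step 3: projection onto $M$.** This is the positive-reach argument of [6]. Let $\Phi(u)$ be a point of $M$ nearest to $\theta$, and put $\nu=\theta-\Phi(u)$. Then $\langle\nu,D\Phi(u)[e]\rangle\le0$ for every feasible $e$. Hence, for all $u'\in\Omega$,
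$$
\langle\nu,\Phi(u')-\Phi(u)\rangle\le C\|\nu\|\,\|\Phi(u')-\Phi(u)\|^2.
$$
When $\|u'-u\|_t\le1$, this follows from Taylor's formula and (3). Otherwise it follows from Cauchy–Schwarz and (3).

Add these inequalities for two points $\theta,\theta'$. It follows that, within an absolute distance $2r_0\le1$ of $M$, the nearest point is unique and $2$-Lipschitz. In that region, $\varrho=\operatorname{dist}(\cdot,M)^2/r_0^2$ has the $C$-Lipschitz gradient $2\nu/r_0^2$. Set $\mathcal U=\{\varrho\le1/3\}$ and $\Pi(\theta)=u$.

**Step 4: extension.** For tame $h$, let $\mathbf g_h(u)$ be the vector in the range of $D\Phi(u)$ satisfying $\langle\mathbf g_h(u),D\Phi(u)[e]\rangle=Dh(u)[e]$ for all $e$. It is linear in $h$, and its norm is at most $C|Dh|(u)$.

In coordinates where $\|\cdot\|_t$ is Euclidean, $\mathbf g_h=D\Phi\,(D\Phi^\top D\Phi)^{-1}\nabla h$. By Step 2, this is $C$-Lipschitz within unit distance of $u$. Thus $(h,\mathbf g_h)$, viewed on $M$, satisfies (F5) with $L=C$. For $\|u'-u\|_t\le1$, use Taylor's formula and (3). For other pairs, use boundedness and (3). Let $H$ be the extension.

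**Step 5: the loss.** Let $\phi$ be a smooth cutoff equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Let $\mathrm{saw}$ be an $8b$-periodic function with $C^2$ norm at most $C$ and with derivative $-1/(8b)$ where $|t|_\circ\ge1/2$. Let $M_0$ be the convex set $\{(t,bx,\omega,0):(t,x,\omega)\in\Omega\}$. For a large $A=A(\gamma)$, and with $t$ now the first coordinate of $\theta$, define
$$
G_h=\phi(\varrho)H+(1-\phi(\varrho))\,\mathrm{saw}(t)+A\big(1-(1-\varrho)_+^2\big)+\frac{\epsilon_0}{A}\sqrt{1+\operatorname{dist}(\theta,M_0)^2}.
$$
Both $H$ and $\nabla H$ are bounded by $C$ where $\varrho\le1$. Hence $G_h$ is $CA$-Lipschitz, $CA$-smooth and at least $-C$. Also $G_h(0)\le C$, since $0\in M\cap M_0$. Adding a constant and dividing by $CA$ gives $\tilde h$.

Let $G=\mathbb EG_h$. The last term of $G_h$ has gradient of norm at most $\epsilon_0/A$. We distinguish four cases.

*Case $\varrho\le1/3$.* Here $\nabla G=\mathbf g_{\bar h}(u)+A'\nu+O(\|\nu\|+\epsilon_0/A)$ with $A'\ge A$. Therefore
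$$\|\nu\|\le\frac CA\big(\|\nabla G\|+|D\bar h|(u)+\epsilon_0\big).$$
Pairing $\nabla G$ with $D\Phi(u)[e]$ for feasible $e$ gives $\operatorname{sl}\bar h(u)\le C(\|\nabla G\|+\|\nu\|+\epsilon_0/A)$. The claim follows for $A\ge C/\gamma$.

*Case $1/3<\varrho\le2/3$.* The third term has gradient of norm at least $A/2$, and the others have gradient of norm at most $C$.

*Case $\varrho>2/3$ and $|t|_\circ\ge1/2$.* Pair $\nabla G$ with $\partial_t\Phi$ at a nearest point. This vector has first coordinate $1$, has norm at most $C$, and is orthogonal to $\nu$. The result is at most $-1/(8b)+C\epsilon_0/A\le-\epsilon_0/2$.

*Case $\varrho>2/3$ and $|t|_\circ<1/2$.* The sets $M$ and $M_0$ coincide at times within $2$ of $8b\mathbb Z$. Hence the displacement $\nu_0$ of $\theta$ from $M_0$ has norm at least $r_0/2$, and it equals $\nu$ if $\varrho<1$. Its first coordinate is zero. Pairing $\nabla G$ with $\nu_0/\|\nu_0\|$ gives at least $c\epsilon_0/A$. ∎

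### D.3 The Hard Instances

If $f<\log(110nm)$, part (c) follows from part (b). So assume $f\ge\log(110nm)$ in part (c). Use the following parameters.

| Part | Signal $\alpha$ | Number of sources $k$ | $s$ |
|---|---|---|---|
| (a) | as given | $\lceil n/f\rceil$ | $1$ |
| (b) | $1$ | $\lceil n/f\rceil$ | $fm$ |
| (c) | $1$ | $\lceil10nm/f\rceil$ | $1$ |

With $b_0$ a large absolute integer, set
$$
\tau=\frac1{800\alpha k\sqrt s},\qquad b=\lceil3\log_2(1/\tau)\rceil+b_0,\qquad\epsilon_0=\frac\alpha{8b},
$$
$$
K=\Big\lceil\frac{5nm}{\tau^2\epsilon_0^2}\Big\rceil,\qquad p=\big\lceil C\tau^{-2}nm\log(nm)\big\rceil.
$$
The dimension $Cpb^2$ is within the bound stated in each part. Larger dimensions are obtained with dummy coordinates.

**Data points.** Draw $U\sim N(0,I_p/p)$. For each $J\in[K]^{nm}$, draw a key $\kappa_J\sim N(0,I_p/p)$ and a phase $\zeta_J$ uniform on $[0,2\pi]$. All these draws are independent.

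A data point $z$ is built from a vector $g\in\mathbb R^p$ and an independent uniform *mask* $\iota\in[K]$. It consists of $g$ and the list of all pairs $(\kappa_J,\zeta_J)$ for which $\iota$ is not an entry of $J$.

**Sources.** Let $\xi_1,\dots,\xi_k$ be independent $N(0,I_p/p)$ vectors. In (a) and (b), partition the workers into $k$ groups of size at most $f$.

- In (a), every sample of group $j$ has $g=\alpha U+\xi_j$.
- In (b), every sample has $g=U+\text{noise}$, with independent $N(0,I_p/p)$ noises. Here $\xi_j$ is the sum of the $s_j\le s$ noises of group $j$, divided by $\sqrt{s_j}$.
- In (c), every sample picks $j\in[k]$ uniformly and has $g=U+\xi_j$.

Put $s_j=1$ in (a) and (c).

**Attack.** Choose $j^*\in[k]$ uniformly. The Byzantine workers are those holding a sample from source $j^*$. They draw uniform masks and read the honest masks. Let $J^*$ be the sequence of all $nm$ masks. They then generate their data as above, conditionally on
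$$\xi_{j^*}=\kappa_{J^*}.$$

In (c), conditionally on $j^*$ and the Byzantine set, the honest samples are i.i.d. and use the other $k-1$ sources uniformly. The instance is therefore homogeneous.

Let $\mathcal G$ be the event that each source occurs at no more than $f$ workers. It is certain in (a) and (b). In (c), its probability is at least $1-k(e/10)^f\ge0.9$.

Let $V$ collect $U$, the sources and their assignment to samples, all data points, and the algorithm's coins. The pair $(\kappa_{J^*},\zeta_{J^*})$ is in no data point's list, and $\kappa_{J^*}$ has the same law as the vector it replaces. Therefore
$$
V,\quad j^*\quad\text{and}\quad\zeta_{J^*}\quad\text{are independent.}\tag{4}
$$

**A regularity event.** Consider $U$, the keys and, in (a) and (c), the sources other than $j^*$. Let $\mathcal E$ be the event that every matrix formed by at most $\lceil5\tau^{-2}\rceil$ of these vectors has singular values in $[0.9,1.1]$. Note that $\tau^{-2}\ge k$ and $\log K\le C\log(nm)$. By (F4) and a union bound, $\Pr[\mathcal E^c]\le10^{-9}/k$ when the constant in $p$ is large.

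Call a key *active* at $x$ if $\langle x,\kappa_J\rangle\ge\tau/2$. On $\mathcal E$, at most $5\tau^{-2}$ keys are active at any $x$ in the unit ball, because $5/4>1.1^2$.

**Fingerprinting.** Let $\hat g$ be the projection of $g$ onto the ball of radius $3$. Let $\bar g$ be its mean under the honest population, and put
$$
Z=U-\alpha\sum_j\sqrt{s_j}\,\xi_j.
$$
On $\mathcal E$ we have $\alpha/2\le\|\bar g\|\le2\alpha$ and, for all $x$,
$$
\langle x,\bar g\rangle\le2\alpha|\langle x,Z\rangle|+3\alpha^2\sqrt s\sum_j\langle x,\xi_j\rangle_+.\tag{5}
$$
Indeed, in (a) and (c), $\bar g=\alpha U+\sum_j\pi_j\xi_j$ for probability weights $\pi_j\le2\alpha^2$. In (b), symmetry gives $\bar g=\varsigma U$ for a scalar $\varsigma$. The bound $\mathbb E\|g-\hat g\|\le\mathbb E\|g\|^2/12<0.19$ then gives $|\varsigma-1|\le1/4$. In each case, substituting $U=Z+\alpha\sum_j\sqrt{s_j}\xi_j$ yields (5).

Given the masks and assignments, $Z$ is jointly Gaussian with the observed vectors $g$ and uncorrelated with each of them. It is therefore independent of the data. Any $x$ in the unit ball computed from the data thus satisfies $\mathbb E\langle x,Z\rangle^2\le(1+\alpha^2ks)/p$. By the choice of $p$,
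$$
\Pr\big[|\langle x,Z\rangle|>1/512\big]\le0.1.\tag{6}
$$

### D.4 The Loss and Its Stationary Points

Fix a smooth nondecreasing $\rho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\rho'\le2$. Since $\rho\ge0$ and $\rho''$ is bounded, $\rho'\le C\sqrt\rho$. Put $\rho_i(t)=\rho(t/b-i)$. For $t\in[0,8b]$, define
$$
\Theta_z=(\rho_2-\rho_4)\sin\Big(\sum_{J\text{ listed in }z}\zeta_J\,\rho\big(2\langle x,\kappa_J\rangle/\tau-1\big)\Big),
$$
$$
h_z=-(\rho_0-\rho_3)\langle x,\hat g\rangle+\frac\alpha2\rho_0-\frac{\epsilon_0}2t+\sin(\omega+\Theta_z).
$$
These extend to smooth $8b$-periodic functions of $t$.

On $\mathcal E$, the sum inside $\Theta_z$ has first and second derivatives in $x$ bounded by $C\tau^{-3}$ and $C\tau^{-4}$. On the support of $\rho_2-\rho_4$ we have $a(t)\ge\tau^{-3}$. Hence $\Theta_z/C_0$ and $h_z/C_0$ are tame for an absolute constant $C_0$.

Define $\ell(\cdot,z)$ by applying Lemma 4 to $h_z/C_0$, with a small absolute $\gamma$. If $h_z/C_0$ is not tame, set $\ell(\cdot,z)=0$. This loss satisfies Assumption 1.

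Let $\Theta$ be defined like $\Theta_z$ but with all keys, and put $\chi=|\cos(\omega+\Theta)|$. Call $\theta$ *aligned* if $\theta\in\mathcal U$ and $(t,x,\omega)=\Pi(\theta)$ satisfies
$$t\in[3b,4b]\pmod{8b}\qquad\text{and}\qquad\langle x,\bar g\rangle\ge\alpha/64.$$

**Lemma 5.** *Fix an absolute constant $c_0>0$. On $\mathcal E$:*

1. *If $\theta$ is not aligned, then $\|\nabla\mathcal R(\theta)\|\ge c\epsilon_0$.*
2. *If $\theta\in\mathcal U$ and $\chi\ge c_0$ at $\Pi(\theta)$, then $\|\nabla\mathcal R(\theta)\|\ge c$.*

*Proof.* Points outside $\mathcal U$ are covered by Lemma 4, so let $\theta\in\mathcal U$. Let $\bar h$ be the population mean of $h_z$. Let $h^\circ$ be given by the formula for $h_z$ with $\bar g$ and $\Theta$.

A random mask omits an active key with probability at most $5\tau^{-2}nm/K\le\epsilon_0^2$. Hence $|D(\bar h-h^\circ)|\le C\epsilon_0^2$. Differentiating $h^\circ$, and then considering the direction of $\omega$ alone, gives
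$$
|D\bar h|\le C(\chi+\epsilon_0),\qquad\operatorname{sl}\bar h\ge\chi-C\epsilon_0^2.\tag{7}
$$
For $b_0$ large and $\gamma$ small, Lemma 4 and (7) prove the second claim.

For the first claim, any direction $(\dot t,\dot x)$ can be completed by $\dot\omega=-D\Theta[\dot t,\dot x]$. This increases its norm by at most a constant factor and cancels the derivative of the sine term of $h^\circ$. It remains to decrease the other terms.

- If $t\notin[0,b]\cup[3b,4b]$, their time derivative is $-\epsilon_0/2$.
- If $t\in[3b,4b]$ and $\langle x,\bar g\rangle<\alpha/64$, it is $\rho_3'\langle x,\bar g\rangle-\epsilon_0/2\le-\epsilon_0/4$.
- If $t\in[0,b]$, take $\dot t=1$ and $\dot x=\frac{C_1}b(\bar g/\|\bar g\|-x)$. This direction is feasible and has norm at most $1+2C_1$. Put $\Gamma=\|\bar g\|-\langle x,\bar g\rangle\in[0,4\alpha]$. Since $\|\bar g\|\ge\alpha/2$ and $\rho_0'\le C\sqrt{\rho_0}/b$, the derivative is at most
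$$\Big(\rho_0'-\frac{C_1}b\rho_0\Big)\Gamma-\frac{\epsilon_0}2\le\frac{C\alpha}{C_1b}-\frac{\epsilon_0}2\le-\frac{\epsilon_0}4$$
for a large absolute $C_1$.

Thus $\operatorname{sl}\bar h\ge c\epsilon_0$ when $b_0$ is large. Together with (7), this gives $\operatorname{sl}\bar h\ge c(|D\bar h|+\epsilon_0)$. Lemma 4 concludes the proof. ∎

### D.5 Proof of Theorem 3

Write $(t,x,\omega)=\Pi(\hat\theta)$ when $\hat\theta\in\mathcal U$, and set $x=0$ otherwise. Let $\mathcal T=\{j:\langle x,\xi_j\rangle\ge\tau\}$. Let $\mathcal A$ be the event that
$$\hat\theta\in\mathcal U,\qquad t\in[3b,4b]\pmod{8b},\qquad|\mathcal T|\ge10^{-7}/\alpha^2.$$
The events $\mathcal A$ and $\mathcal G$, and the set $\mathcal T$, are determined by $V$.

**Case $\Pr[\mathcal A]\le1/2$.** By (6), with probability at least $1/4$, the events $\mathcal A^c$, $\mathcal G$, $\mathcal E$ and $|\langle x,Z\rangle|\le1/512$ all hold. We show that $\hat\theta$ is then not aligned. This is immediate unless $|\mathcal T|<10^{-7}/\alpha^2$, so assume that bound.

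In (5), the term involving $Z$ and the sources outside $\mathcal T$ each contribute at most $\alpha/256$. In (b) and (c), $\mathcal T$ is empty. In (a), it contributes at most $3.3\alpha^2\sqrt{|\mathcal T|}\le\alpha/256$. Hence $\langle x,\bar g\rangle<\alpha/64$.

By Lemma 5, $\|\nabla\mathcal R(\hat\theta)\|\ge c\epsilon_0$ with probability at least $1/4$.

**Case $\Pr[\mathcal A]>1/2$.** Then $\Pr[\mathcal A\cap\mathcal G]\ge0.4$. By (4), conditionally on this event, $j^*\in\mathcal T$ with probability at least $10^{-7}/(\alpha^2k)$.

When this happens, $\Theta=\sin(Q+\zeta_{J^*})$, where $Q$ does not involve $\zeta_{J^*}$. This phase is uniform and independent of all other variables. For a small absolute $c_0$, we therefore have $\chi\ge c_0$ with conditional probability at least $1/2$, whatever $\omega$ is.

Subtracting $\Pr[\mathcal E^c]$ and applying Lemma 5 gives $\|\nabla\mathcal R(\hat\theta)\|\ge c$ with probability at least $c/(\alpha^2k)$.

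**Final step.** In both cases the failure event is contained in $\mathcal G$, so at most $f$ workers are Byzantine on it. Since $\alpha^2k\ge1$, averaging over the random instance yields a fixed admissible instance with
$$
\Pr\big[\|\nabla\mathcal R(\hat\theta)\|^2\ge c\epsilon_0^2\big]\ge\frac{c}{\alpha^2k}.
$$
It also yields an instance with expected squared gradient at least $c\min\{\epsilon_0^2,1/(\alpha^2k)\}$.

Finally, $b\le C\log(1/\delta)$ in (a), and $b\le C\log(nm)$ in (b) and (c). Substituting the values of $k$ proves the theorem. ∎

### D.6 Proof of Corollary 1

Impossibility follows from Theorem 3 with $\alpha=1$, since each failure probability there is at least $c/(nm)>\beta$. For achievability, apply Theorem 1 or Theorem 2 with $\varepsilon$ a small constant multiple of $\varepsilon_*$. In the heterogeneous case, choose $\delta_0$ so that $C\delta^2\le\varepsilon_*/2$ for all $\delta\le\delta_0$. ∎
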